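# SHARP DETERMINISTIC COMPLEXITY OF ITERATION WITH POWERS OF AN ASYMPTOTICALLY NONEXPANSIVE MAPPING WHOSE LIPSCHITZ SEQUENCE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for an asymptotically nonexpansive mapping $T$, among them Ceng's asymptotic inertial subgradient extragradient algorithms, use the evaluation of a power $T^nx$ as a single operation. We determine what $N$ such operations can achieve in an infinite dimensional Hilbert space, for deterministic methods that choose exponents and points freely but are not told the Lipschitz constants of the powers. One method attains $\|x_N-Tx_N\|\le 2^{-c\sqrt{N\log N}}$ for all large $N$, for every such $T$ with a fixed point. No method does so with $c$ replaced by a sequence tending to infinity. Suppose it is known only that the unit ball contains a fixed point and that all powers from a given index on are $(1+\theta)$-Lipschitz, with $0<\theta\le10^{-8}$ fixed. Then the deterministic worst-case cost of a residual $\varepsilon$ has exact order $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$. The lower bound holds for every $\theta>0$.

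**Keywords.** Asymptotically nonexpansive mapping; Oracle complexity; Lower bound; Modified Mann iteration; Inertial subgradient extragradient method

## 1. Introduction

Throughout, $H$ is an infinite dimensional real Hilbert space, $\mathrm{Lip}$ denotes the least Lipschitz constant, and logarithms are to base 2. Following Goebel and Kirk [2], we call $T:H\to H$ asymptotically nonexpansive if $\mathrm{Lip}(T^n)\le1+\theta_n$ for all $n\ge1$, where $0\le\theta_n\to0$.

Since only the high powers of $T$ need be nearly nonexpansive, algorithms for this class are built from powers. The prototype is Schu's iteration [3],
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n.$$
Kohlenbach and Leuştean [4] gave effective bounds for finding approximate fixed points along it.

In 2020, Ceng [1] put powers into the inertial term as well. He sought a common fixed point of $T$ and a strict pseudocontraction $S$ that also solves a pseudomonotone variational inequality with operator $A$ on a set $C$. His first algorithm is
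$$\begin{cases}w_n=T^nx_n+\sigma_n(T^nx_n-T^nx_{n-1}),\\ y_n=P_C(w_n-\tau_nAw_n),\\ z_n=\alpha_nf(x_n)+(I-\alpha_n\rho F)T^nP_{C_n}(w_n-\tau_nAy_n),\\ x_{n+1}=\beta_nx_n+\gamma_nz_n+\delta_nSz_n.\end{cases}\tag{1.1}$$
Here $C_n$ is a half-space or $H$, $f$ is a contraction, and $F$ is Lipschitz and strongly monotone. His second algorithm has $\beta_nw_n$ in place of $\beta_nx_n$. Under assumptions that include $\theta_n/\alpha_n\to0$ and $T^nx_n-T^{n+1}x_n\to0$, he obtained criteria for strong convergence, without a rate.

Each pass through (1.1) evaluates three powers. We ask how fast such a scheme could become if its exponents, its coefficients and even its form were chosen in the best possible way.

A *call* is a pair $(n,u)$ with $n\ge1$ and $u\in H$, and its *answer* is $T^nu$. A *deterministic method* makes calls one after another and names a point $x_N$ after the $N$th answer. The calls and the points $x_N$ are arbitrary functions of the answers already received. The method has no other access to $T$; in particular, it is not given $\{\theta_n\}$.

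For nonexpansive $T$ and calls with $n=1$, the optimal rate is known. Halpern's iteration gives the residual $2\|x_0-p\|/(N+1)$, where $p$ is a fixed point (Lieder [5]), and Park and Ryu [6] proved this optimal. Jang and Ryu [7] recently showed that derivatives of $T$ do not improve the rate. Diakonikolas [8] extended $O(1/\varepsilon)$ complexity bounds to certain expansive mappings. Oracles that jump along an orbit have been studied for maps of finite sets [9, 10]. We know of no published lower bound for the present problem with unrestricted exponents.

We prove that the best deterministic rate is $2^{-c\sqrt{N\log N}}$, in the sense that the order of the exponent cannot be raised (Theorems 3.2 and 3.4).

There is also a worst-case version. Let $\mathcal T(\theta,n_*)$ be the class of asymptotically nonexpansive $T:H\to H$ that have a fixed point of norm at most 1 and satisfy $\mathrm{Lip}(T^n)\le1+\theta$ for all $n\ge n_*$. For any $\theta>0$, every asymptotically nonexpansive mapping with a fixed point belongs to such a class after rescaling. Let $N(\varepsilon,\theta,n_*)$ be the least $N$ for which some deterministic method guarantees $\|x_N-Tx_N\|\le\varepsilon$ on this class. For fixed $0<\theta\le10^{-8}$ and $n_*\ge1$, we show that
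$$N(\varepsilon,\theta,n_*)=\Theta\left(\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)\qquad(\varepsilon\to0).\tag{1.2}$$

The lower bound uses the resisting oracle technique of Nemirovsky and Yudin [11]. Its new ingredient is a rotation whose angle is left undecided. By a pigeonhole argument in the manner of Dirichlet, many candidate angles behave almost alike on each call, and the remaining discrepancy is hidden behind a smaller rotation. The upper bound rests on a recursive search that magnifies small displacements, so that one call can vouch for many exponents.

Section 2 collects the tools. Section 3 proves the lower bounds and then the matching upper bounds. Section 4 applies the lower bound to (1.1) and shows that it cannot be extended to randomized methods.

## 2. Preliminaries

Write $e(t)=e^{2\pi it}$, and let $|t|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$. Then $|1-e(t)|\ge4|t|_{\mathbb T}$. Summing a geometric series gives $|\sum_{a=1}^Qe(at)|\le1/(2|t|_{\mathbb T})$, and hence
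$$\frac1Q\sum_{a=1}^Q|1-e(at)|^2\ge1\quad\text{if }|t|_{\mathbb T}\ge\frac1Q.\tag{2.1}$$

Put $\operatorname{lip}g(x)=\limsup_{y\to x}\|g(y)-g(x)\|/\|y-x\|$. If $\operatorname{lip}g\le\lambda$ everywhere on a normed space, then restriction to segments shows that $\mathrm{Lip}(g)\le\lambda$.

Fix $K=10^8$ and $\theta_*=1/K$, and write $d_n(x)=\|T^nx-x\|$. For $T\in\mathcal T(\theta_*,n_*)$ and $n\ge n_*$, the power $T^n$ is 2-Lipschitz. Therefore, for all integers $a,j\ge1$,
$$d_n(x)\le d_n(y)+3\|x-y\|,\qquad d_{an}(x)\le2a\,d_n(x),\qquad d_j(T^nx)\le2d_j(x).\tag{2.2}$$

The first lemma is a finite form of the standard barycenter argument for uniformly Lipschitzian mappings; see [12] and [13, Section 3].

**Lemma 2.1.** Let $T\in\mathcal T(\theta_*,n_*)$. Let $\nu$ be a finitely supported probability on the nonnegative integers, with $d_t(z)\le s$ on its support, and put $c=\sum_t\nu(t)T^tz$. If $n\ge n_*$, $\sum_t(\nu(t)-\nu(t-n))_+\le\theta_*$ and $\|w-c\|\le s$, then
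$$\|T^nw-c\|^2\le\|w-c\|^2+32\theta_*s^2.$$

*Proof.* Let $\phi(y)=\sum_t\nu(t)\|y-T^tz\|^2=\|y-c\|^2+\phi(c)$. We have $\|c-z\|\le s$ and $\phi(c)\le\phi(z)\le s^2$, so $\phi(w)\le2s^2$.

Since $\theta_*<1$, the support contains a pair $t_0,t_0+n$. As $\|w-T^{t_0}z\|\le3s$, every $t$ in the support satisfies
$$\|T^nw-T^tz\|^2\le\big(3(1+\theta_*)s+2s\big)^2\le26s^2.$$
Using $\nu(t)\le\nu(t-n)+(\nu(t)-\nu(t-n))_+$, we get
$$\phi(T^nw)\le(1+\theta_*)^2\phi(w)+26\theta_*s^2\le\phi(w)+32\theta_*s^2.\qquad\square$$

For exponents $n_1,\dots,n_j$, put
$$\mathcal B(n_1,\dots,n_j)=\{a_1n_1+\dots+a_jn_j:\ a_i\in\{0,\dots,K-1\}\}.$$

**Lemma 2.2.** Let $T\in\mathcal T(\theta_*,n_*)$, $s>0$, $\lambda\ge1/640$ and $n_1,\dots,n_j\ge n_*$. Let $w_0=z$, and suppose that for $1\le i\le j$,
$$d_{n_i}(w_{i-1})>\lambda s,\qquad w_i=\tfrac12(w_{i-1}+T^{n_i}w_{i-1}).$$
If $d_n(z)\le s$ for all $n\in\mathcal B(n_1,\dots,n_j)$, then $j<8/\lambda^2$ and $\|w_j-z\|\le2s$.

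*Proof.* Let $\nu$ be the law of $\sum a_in_i$, where the $a_i$ are independent and uniform on $\{0,\dots,K-1\}$. A shift by $n_i$ changes $\nu$ by at most $1/K$ in total variation, so Lemma 2.1 applies to each $n_i$. We have $\|w_0-c\|\le s$. If $\|w_{i-1}-c\|\le s$, then the parallelogram law and $\lambda^2\ge128\theta_*$ give
$$\|w_i-c\|^2<\|w_{i-1}-c\|^2+16\theta_*s^2-\tfrac14\lambda^2s^2\le\|w_{i-1}-c\|^2-\tfrac18\lambda^2s^2.$$
Both assertions follow by induction. $\square$

The next lemma is proved by random choice, as are the expanding generating sets of Alon and Roichman [14].

**Lemma 2.3.** Let $M'\ge Q\ge10^4$ and $m>4\log(2M')/\log Q$ be integers. There are integers $b_1,\dots,b_m\in(M',2M']$ with the following property: whenever $1/(2M')\le|\omega|_{\mathbb T}\le1/Q$, at least $m/2$ indices $i$ satisfy $|b_i\omega|_{\mathbb T}\ge1/Q$.

*Proof.* It suffices to treat $\omega\in[1/(2M'),1/Q]$. As $b$ ranges over $(M',2M']$, the numbers $b\omega$ come within $2/Q$ of at most $M'\omega+2\le5M'\omega$ integers. Each such integer accounts for at most $4/(Q\omega)+1\le5/(Q\omega)$ values of $b$. So a uniformly chosen $b$ has $|b\omega|_{\mathbb T}<2/Q$ with probability at most $25/Q$.

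For independent $b_1,\dots,b_m$, this happens for more than $m/2$ indices with probability at most $2^m(25/Q)^{m/2}\le Q^{-m/4}<1/(2M')$. The interval contains at most $2M'$ multiples of $1/(2M'Q)$, so some choice avoids the bad event at all of them. Replacing an arbitrary $\omega$ by the nearest such multiple changes each $b_i\omega$ by at most $1/Q$. $\square$

## 3. Main results

We begin with a rule for answering calls before the mapping has been chosen.

**Lemma 3.1.** There is an absolute constant $C_1$ with the following property. Let $0<\theta\le1$ and $N\ge2$. Any $N$ successive calls can be answered, each answer depending only on the calls made so far, in such a way that for every $x\in H$ there are $q\in(0,1)$ and $T:H\to H$ for which:

(i) all $N$ answers are correct;

(ii) $\mathrm{Lip}(T^n)\le(1+\theta)q^n$ for all $n\ge1$, and $T$ has a fixed point of norm at most 1;

(iii) $\|x-Tx\|\ge(\theta/2)^{C_1\sqrt{N\log N}}$.

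*Proof.* Put
$$k=\left\lceil\sqrt{N/\log N}\right\rceil,\qquad h=\left\lceil\sqrt{N\log N}\right\rceil+1,\qquad\sigma=\frac\theta{20},\qquad\rho_s=\Big(\frac\sigma2\Big)^s,$$
and let $B=\lceil8\pi hk^2/\sigma\rceil$ and $P=2B^k$. Fix an irrational $\alpha\in(\frac1{4P},\frac1{2P})$.

We shall answer $hk\ge N+1$ calls, in $h$ stages of $k$ calls each. The first $N$ are the given calls, and each remaining call is $(1,x)$.

**Step 1.** We describe the models from which the answers are computed. A *model* on $\mathbb C^J$ is a pair
$$\Phi(z)=\big(z_j+g_j(z_1,\dots,z_{j-1})\big)_{j\le J},\qquad U=\mathrm{diag}(\zeta_1,\dots,\zeta_J),\quad|\zeta_j|=1.$$
Being triangular, $\Phi$ is a bijection. We start with $J=0$ and append coordinates one at a time. Once appended, $g_j$ and $\zeta_j$ never change. When $J$ grows, existing points are padded with zeros and existing functions ignore the new coordinate.

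When a coordinate is appended, we identify it isometrically with a real plane in $H$. We choose this plane orthogonal to the earlier planes and to the points of all calls received so far. Let $u_i$ be the orthogonal projection of the point of the $i$th call onto the sum of the planes that exist when the call arrives. Let $n_i$ be its exponent and $v_i$ our answer. For all answered calls we maintain
$$\Phi(v_i)=U^{n_i}\Phi(u_i).\tag{3.1}$$

Let $R_s(z)=\|\Phi(z)\|$ for the model at the end of stage $s$, so that $0=R_0\le R_1\le\cdots$. We prove by induction that at the end of stage $s$,
$$\mathrm{Lip}(\Phi-I)\le\theta/4,\qquad R_s(u_i)\ge\rho_s\ \text{ for all answered calls}.\tag{3.2}$$
For $s=0$ there is nothing to prove.

**Step 2.** We set up stage $s$. Define
$$a=a_s=\min\{\rho_s,\ \sigma(\rho_{s-1}-R_{s-1})_+\}.$$
This function equals $\rho_s$ where $R_{s-1}\le\rho_{s-1}/2$ and vanishes where $R_{s-1}\ge\rho_{s-1}$. By (3.2) for $s-1$, it is $2\sigma$-Lipschitz and vanishes at every $u_i$ of the earlier stages. Moreover, (3.1) implies $a(v_i)=a(u_i)$.

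During the stage we keep a set $\Lambda$ of candidate angles and, for each $\omega\in\Lambda$, a real Lipschitz function $\psi_\omega$ of the existing coordinates. Initially $\Lambda=\{\alpha,2\alpha,\dots,P\alpha\}$ and $\psi_\omega=0$. After $j$ calls of the stage we require:

(A) $|\Lambda|\ge2B^{k-j}$;

(B) $a\cdot\operatorname{lip}\psi_\omega\le jk/B$ everywhere, for all $\omega\in\Lambda$;

(C) for each answered call with $a(u_i)\neq0$, the number $e(\psi_\omega(u_i)+n_i\omega-\psi_\omega(v_i))$ is the same for all $\omega\in\Lambda$.

These hold for $j=0$. Every coordinate appended in this stage will have the form
$$g=\kappa\,a\,e(\psi_\omega-\psi_{\omega'}),\qquad\zeta=e(\omega-\omega'),\tag{3.3}$$
with distinct $\omega,\omega'\in\Lambda$, the current functions $\psi_\omega,\psi_{\omega'}$, and a weight $\kappa>0$. By (C), $g(v_i)=\zeta^{n_i}g(u_i)$ for every answered call. Thus appending (3.3) preserves (3.1).

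**Step 3.** We answer a new call $(n,u)$, where $u\in\mathbb C^J$. Put
$$v'=\Phi^{-1}U^n\Phi(u),\qquad\Delta_\omega=e(\psi_\omega(u)+n\omega-\psi_\omega(v')).$$
Note that $a(v')=a(u)$. Choose distinct $\omega_1,\omega_2\in\Lambda$ that maximize $D=|\Delta_{\omega_1}-\Delta_{\omega_2}|$. Append the coordinate (3.3) for this pair, with $\kappa=1/k$, and answer
$$v=(v',y),\qquad y=\zeta^ng(u)-g(v').$$
Then (3.1) holds for the new call, and
$$|y|=a(u)D/k.\tag{3.4}$$

If $y=0$, then $a(u)=0$ or $D=0$, and (A)–(C) continue to hold without any change.

Suppose $y\ne0$. By the maximality of $D$, we can write $\Delta_\omega=\Delta_{\omega_1}e(t_\omega)$ with $|t_\omega|\le D/4$. Divide $[-D/4,D/4]$ into $B$ equal intervals. Select one that contains $t_\omega$ for at least $|\Lambda|/B$ candidates, and discard the other candidates. This gives (A).

Let $t_*$ be the left endpoint of the selected interval. For each remaining $\omega$, replace $\psi_\omega$ by
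$$\psi_\omega+(t_\omega-t_*)\beta,\qquad\text{where }\ \beta(z)=\Big(1-\frac{\|z-v\|}{|y|}\Big)_+,\quad z\in\mathbb C^{J+1}.$$
The function $\beta$ vanishes on $\mathbb C^J\times\{0\}$, which contains $u$ and all earlier $u_i,v_i$. Also $\beta(v)=1$. So (C) persists for the earlier calls, and it holds for the new call with the common value $\Delta_{\omega_1}e(t_*)$.

Outside the ball $\|z-v\|\le|y|$ we have $\operatorname{lip}\beta=0$. On that ball, $a(z)\le a(u)+2\sigma|y|\le2a(u)$. By (3.4), the quantity in (B) therefore grows by at most
$$2a(u)\cdot\frac D{2B}\cdot\frac1{|y|}=\frac kB.$$
This proves (B).

**Step 4.** We close the stage and prove (3.2). After $k$ calls, at least two candidates remain. Append one more coordinate (3.3) for two of them, now with $\kappa=1$.

Every answered $u_i$ is zero in this coordinate, so $R_s(u_i)\ge\max\{R_{s-1}(u_i),a_s(u_i)\}$. Either $a_s(u_i)=\rho_s$ or $R_{s-1}(u_i)>\rho_{s-1}/2$. In both cases $R_s(u_i)\ge\rho_s$.

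By (B), a coordinate of weight $\kappa$ from stage $r\le s$ satisfies
$$\operatorname{lip}g\le\kappa\big(\operatorname{lip}a_r+4\pi k^2/B\big).$$
The function $\operatorname{lip}a_r$ is at most $2\sigma$, and it vanishes outside the shell $\{\rho_{r-1}/2\le R_{r-1}\le\rho_{r-1}\}$. These shells are pairwise disjoint, because on the $r$th shell $R_{r'-1}\ge\rho_{r-1}/2>\rho_{r'-1}$ for every $r'>r$. The weights in each stage sum to 2. Hence
$$\operatorname{lip}(\Phi-I)\le4\sigma+8\pi hk^2/B\le5\sigma=\theta/4,$$
and (3.2) follows.

**Step 5.** We turn the final model into a mapping satisfying (i) and (ii). By (3.2),
$$\mathrm{Lip}(\Phi)\,\mathrm{Lip}(\Phi^{-1})\le\frac{1+\theta/4}{1-\theta/4}<1+\theta.$$
Let $X$ be the finite set of all $\Phi(u_i)$ and $\Phi(v_i)$. By (3.1) and (3.2), $0\notin X$. Since $\alpha$ is irrational, no $\zeta_j$ is a root of unity, so $U$ has no periodic point other than 0.

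Choose a base point in each two-sided $U$-orbit that meets $X$. Each $w\in X$ is then the image of its base point under $U^{\tau(w)}$ for a unique integer $\tau(w)$, and $\tau(\Phi(v_i))=\tau(\Phi(u_i))+n_i$.

Let $\delta$ be the least distance between distinct points of $X\cup\{0\}$. For $q\in(0,1)$, put
$$\Psi(z)=z+\sum_{w\in X}(q^{\tau(w)}-1)\Big(1-\frac{\|z-w\|}\delta\Big)_+w.$$
Then $\Psi(0)=0$, $\Psi(w)=q^{\tau(w)}w$ on $X$, and $\mathrm{Lip}(\Psi-I)\to0$ as $q\to1$. Fix $q$ so close to 1 that $G=\Psi\circ\Phi$ is a bijection with $\mathrm{Lip}(G)\mathrm{Lip}(G^{-1})\le1+\theta$. With $\Pi$ the orthogonal projection onto the sum of all the planes, define
$$T=G^{-1}\circ(qU)\circ G\circ\Pi.$$
Then $T^n=G^{-1}\circ(qU)^n\circ G\circ\Pi$, so $\mathrm{Lip}(T^n)\le(1+\theta)q^n$. Also $G(v_i)=(qU)^{n_i}G(u_i)$, so all $hk$ answers are correct. The point $p=\Phi^{-1}(0)$ is fixed by $T$, and
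$$\|p\|=\|(\Phi-I)(p)\|\le\sum_{s\ge1}2\rho_s\le1.$$

**Step 6.** We prove (iii). Each $\zeta_j$ equals $e(l\alpha)$ with $1\le|l|<P$, so $|1-\zeta_j|\ge4\alpha>1/P$. For the call $(1,x)$ we have $u=\Pi x$ and $v=Tx$. By (3.1) and (3.2),
$$\|x-Tx\|\ge\|u-v\|\ge\tfrac12\|(I-U)\Phi(u)\|\ge\frac{\rho_h}{2P}=\frac{(\theta/40)^h}{4B^k}.$$
Finally, $B=O(N^3/\theta)$. Thus both $h\log(40/\theta)$ and $k\log B$ are at most an absolute constant times $\log(2/\theta)\sqrt{N\log N}$. $\square$

**Theorem 3.1.** Let $0<\theta\le1$ and $N\ge2$. For every deterministic method there are $q\in(0,1)$ and $T\in\mathcal T(\theta,1)$ such that $\mathrm{Lip}(T^n)\le(1+\theta)q^n$ for all $n$, and
$$\|x_N-Tx_N\|\ge(\theta/2)^{C_1\sqrt{N\log N}}.$$
Consequently, the lower bound in (1.2) holds for every $\theta>0$ and $n_*\ge1$.

*Proof.* Answer the method by Lemma 3.1, and take $x=x_N$. Since the method is deterministic, it makes the same calls and names the same point when run on the resulting $T$.

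For the last assertion we may assume $\theta\le1$. As $\mathcal T(\theta,1)\subset\mathcal T(\theta,n_*)$, a method that guarantees the residual $\varepsilon$ with $N\ge2$ calls must satisfy $\log(1/\varepsilon)\le C_1\log(2/\theta)\sqrt{N\log N}$. Either $N\ge\log^2(1/\varepsilon)$, or $\log N\le2\log\log(1/\varepsilon)$. The bound follows in both cases. $\square$

The mapping in Theorem 3.1 depends on $N$. This dependence can be removed.

**Theorem 3.2.** Let $0<\theta\le1$, and let $\Gamma_N>0$ with $\Gamma_N\to\infty$. For every deterministic method there is $T\in\mathcal T(\theta,1)$ such that
$$\|x_N-Tx_N\|\ge2^{-\Gamma_N\sqrt{N\log N}}\quad\text{for all sufficiently large }N.$$

*Proof.* Write $H=\bigoplus_{N\ge2}H_N$ with each $H_N$ infinite dimensional, and let $u^{(N)}$ denote the components of $u$. Put $\eta_N=\min\{\theta,2^{-\sqrt{\Gamma_N}}\}$.

In each $H_N$ we run the rule of Lemma 3.1 with parameters $\eta_N$ and $N$. Each of the method's first $N$ calls $(n,u)$ is passed to this rule as $(n,Nu^{(N)})$. The rule's answer, divided by $N$, is the $N$th component of our answer. Once $x_N$ has been named, the lemma with $x=Nx_N^{(N)}$ supplies $T_N$ and $q_N$. For later calls, the $N$th component of our answer is $N^{-1}T_N^n(Nu^{(N)})$.

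Any partial run of a rule can be completed, so by (i) and (ii) the $N$th component of an answer has norm at most $2\|u^{(N)}\|+3/N$. Hence all our answers belong to $H$.

Define $Tu=(N^{-1}T_N(Nu^{(N)}))_{N\ge2}$. All answers are correct for $T$. It has a fixed point in the unit ball, since $\sum_{N\ge2}N^{-2}<1$. Moreover,
$$\mathrm{Lip}(T^n)\le\sup_N(1+\eta_N)q_N^n\le1+\theta.$$
Since $\eta_N\to0$ and each $q_N<1$, we get $\limsup_n\mathrm{Lip}(T^n)\le1$. Thus $T\in\mathcal T(\theta,1)$. The $N$th component alone gives
$$\|x_N-Tx_N\|\ge N^{-1}(\eta_N/2)^{C_1\sqrt{N\log N}},$$
which exceeds the asserted bound for large $N$. $\square$

We now construct a method that matches these bounds. Let $T\in\mathcal T(\theta_*,n_*)$. Let $L$ be an integer with $2^L\ge n_*$, and let $M$ be a power of 2 in $[2^{50L},2^{100L}]$. Put
$$\ell=\Big\lfloor\frac{\log L}{64}\Big\rfloor,\qquad Q=2^\ell,\qquad M'=\frac M{2Q^{32}},\qquad m=\Big\lceil\frac{401L}\ell\Big\rceil.$$
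Then $Q^{32}\le\sqrt L$. We assume $L\ge L_0$, where the absolute constant $L_0$ is so large that
$$Q\ge10^4,\qquad M'\ge n_*+Q,\qquad m\ge4Q^5.$$
Fix a list $b_1,\dots,b_m$ as in Lemma 2.3.

The following procedures share one pointer into this list, so each index is read at most once. If the list runs out, all running procedures stop.

- $\mathrm{Find}_0(z,s)$ reads successive entries $b_i$ and evaluates $d_{b_i}(z)$. As soon as $d_{b_i}(z)>s$, it *marks* the index $i$ and returns $b_i$.
- $\mathrm{Find}_l(z,s)$, for $l\ge1$, sets $w_0=z$ and performs rounds $j=1,2,\dots$. In round $j$ it obtains $n_j=\mathrm{Find}_{l-1}(w_{j-1},s/2)$ and evaluates $d_n(z)$ for all $n\in\mathcal B(n_1,\dots,n_j)$. If some $d_n(z)>s$, it returns that $n$. Otherwise it sets $w_j=\frac12(w_{j-1}+T^{n_j}w_{j-1})$.

**Algorithm 3.1.** **Input:** $z\in H$, $s>0$ and $M$.

*Step 1.* Evaluate $d_n(z)$ for $n=n_*,\dots,n_*+Q$ and for all multiples $n\le M$ of $M'$. If some value exceeds $s$, return that exponent.

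*Step 2.* Clear the marks, put the pointer at the start of the list, and run $\mathrm{Find}_\ell(z,s)$. If it returns an exponent, return that exponent.

*Step 3.* If the list has run out, return the point $T^{3W}z$, where
$$W=\max\{2M',\ \lceil36QM'(1+\|z\|)^2/s^2\rceil\}.$$

**Lemma 3.2.** Algorithm 3.1 makes $O(L/\log L)$ calls, with an absolute implied constant. It returns either an exponent $n\in[n_*,M]$ with $d_n(z)>s$, or a point $z'$ with $d_n(z')\le320s$ for all $1\le n\le M$.

*Proof.* **Step 1.** We analyze the search. Suppose that round $j$ of $\mathrm{Find}_l(z,s)$ is completed without a return. Lemma 2.2 with $\lambda=1/2$ gives $j<32$ and $\|w_j-z\|\le2s$. So there are at most 32 rounds. Induction on $l$ now shows:

- an exponent returned by $\mathrm{Find}_l(z,s)$ lies in $[n_*,2M'(32K)^l]$ and satisfies $d_n(z)>s$;
- $\mathrm{Find}_l(z,s)$ invokes $\mathrm{Find}_0$ at most $32^l$ times, always with threshold $2^{-l}s$ and at points within $4s$ of $z$.

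Since $32K<2^{32}$, every returned exponent is at most $M$. At most $32^\ell=Q^5\le m/4$ indices are marked. Over all levels there are at most $2Q^5$ rounds, each making at most $K^{32}+1$ calls of its own. The total number of calls is therefore $m+O(Q^{32})=O(L/\log L)$.

Suppose from now on that the list runs out, and let $\mathcal I$ be the set of unmarked indices. For $i\in\mathcal I$ there is a point $w$ with $\|w-z\|\le4s$ and $d_{b_i}(w)\le s/Q$. By (2.2),
$$d_{ab_i}(z)\le14s\qquad(i\in\mathcal I,\ 1\le a\le Q).\tag{3.5}$$

**Step 2.** We show that for $1\le j\le M'$ and all real $\omega$,
$$|1-e(j\omega)|^2\le|1-e(M'\omega)|^2+\frac4Q\sum_{a=1}^Q|1-e(a\omega)|^2+\frac{16}{mQ}\sum_{i\in\mathcal I}\sum_{a=1}^Q|1-e(ab_i\omega)|^2.\tag{3.6}$$
If $|\omega|_{\mathbb T}\le1/(2M')$, the first term on the right suffices. If $|\omega|_{\mathbb T}\ge1/Q$, the second term is at least 4 by (2.1). In the remaining case, Lemma 2.3 gives at least $m/4$ indices $i\in\mathcal I$ with $|b_i\omega|_{\mathbb T}\ge1/Q$. Then the third term is at least 4, again by (2.1).

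**Step 3.** We apply (3.6) to the orbit of $z$. Put $y_t=T^tz-z$ for $W<t\le2W$, and $y_t=0$ for all other integers $t$. Define
$$E(n)=\frac1W\sum_{t\in\mathbb Z}\|y_{t+n}-y_t\|^2.$$
Parseval's identity in the complexification of $H$ gives
$$E(n)=\frac1W\int_0^1|1-e(n\omega)|^2\,\Big\|\sum_ty_te(t\omega)\Big\|^2d\omega.\tag{3.7}$$

Applying (2.2) with a fixed point gives $\|y_t\|\le3(1+\|z\|)$. For $n\le2QM'$, at most $4QM'$ terms of $E(n)$ have exactly one index in $(W,2W]$. By the choice of $W$, these terms contribute at most $s^2$.

For the other terms, let $t>W$, and note that $W\ge2n_*$. Step 1 of the algorithm, (2.2) and (3.5) give, for $1\le a\le Q$ and $i\in\mathcal I$,
$$d_{M'}(T^tz)\le2s,\qquad d_a(T^tz)\le2d_a(T^{n_*}z)\le4s,\qquad d_{ab_i}(T^tz)\le28s.$$
Hence $E(M')\le5s^2$, $E(a)\le17s^2$ and $E(ab_i)\le785s^2$. By (3.6) and (3.7),
$$E(j)\le(5+4\cdot17+16\cdot785)s^2=12633s^2\qquad(1\le j\le M').$$

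At least $W/2$ integers $t$ have both $t$ and $t+j$ in $(W,2W]$. One of them therefore satisfies $d_j(T^tz)\le\sqrt{25266}\,s\le159s$. By (2.2), $d_j(T^{t'}z)\le318s$ for all $t'\ge3W$.

Finally, write $n\le M$ as $n=rM'+j$ with $0\le j<M'$. Then
$$d_n(T^{3W}z)\le d_j(T^{3W+rM'}z)+d_{rM'}(T^{3W}z)\le318s+2s.\qquad\square$$

**Algorithm 3.2.** **Initialization:** Given $\varepsilon$ and $n_*$, put $L=\max\{L_0,\lceil\log(1/\varepsilon)\rceil+2\}$, $M_k=2^{50(2L-k)}$, $r_k=2^{2-k}$ and $\xi_0=0$.

**Iterative Steps:** For $k=0,\dots,L-1$, set $w=\xi_k$ and proceed as follows.

*Step 1.* Run Algorithm 3.1 with input $(w,r_k/640,M_{k+1})$.

*Step 2.* If it returns an exponent $n$, replace $w$ by $\frac12(w+T^nw)$ and go to Step 1. If it returns a point, take that point as $\xi_{k+1}$.

**Output:** $\xi_L$.

**Theorem 3.3.** There is an absolute constant $C_2$ with the following property. If $T\in\mathcal T(10^{-8},n_*)$ and $0<\varepsilon\le\min\{1/4,1/n_*\}$, then Algorithm 3.2 makes at most
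$$C_2\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
calls, and $\|\xi_L-T\xi_L\|\le\varepsilon$. Together with Theorem 3.1, this proves (1.2).

*Proof.* We show by induction that $\xi_k$ is defined and that $d_n(\xi_k)\le r_k$ for $n_*\le n\le M_k$. For $k=0$ this follows from (2.2), because the unit ball contains a fixed point.

Assume it for $k$, and put $J=8\cdot640^2$. Suppose that stage $k$ produces $J$ exponents $n_1,\dots,n_J$. Every nonzero element of $\mathcal B(n_1,\dots,n_J)$ lies in $[n_*,JKM_{k+1}]$, and $JKM_{k+1}\le M_k$ because $JK<2^{50}$. Lemma 2.2 with $s=r_k$ and $\lambda=1/640$ then gives $J<J$, a contradiction.

So one of the first $J$ runs of Algorithm 3.1 returns a point. By Lemma 3.2, this point satisfies $d_n(\xi_{k+1})\le r_k/2$ for all $1\le n\le M_{k+1}$. This completes the induction and also gives $d_1(\xi_L)\le r_L\le\varepsilon$. The number of calls is $LJ\cdot O(L/\log L)$. $\square$

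Restarting removes the need for any information about $T$.

**Theorem 3.4.** There are an absolute constant $c>0$ and a deterministic method such that, for every asymptotically nonexpansive $T:H\to H$ with a fixed point,
$$\|x_N-Tx_N\|\le2^{-c\sqrt{N\log N}}\quad\text{for all sufficiently large }N.$$

*Proof.* For $i=1,2,\dots$, put $R=2^{2^i}$ and run Algorithm 3.2 on the mapping $x\mapsto R^{-1}T(Rx)$, with $n_*=R$ and $\varepsilon=R^{-2}$. Abandon the run if it needs more than $C_24^{i+1}/(i+1)$ calls. Otherwise record $R$ times its output. Let $x_N$ be the last point recorded within the first $N$ calls, or 0 if there is none.

For all large $i$, the rescaled mapping belongs to $\mathcal T(10^{-8},R)$. Run $i$ then records a point whose residual for $T$ is at most $2^{-2^i}$. The first $i+1$ runs make $O(4^i/i)$ calls in total. So if $N$ is large and $x_N$ comes from run $i$, then $N=O(4^i/i)$. Hence $N\log N=O(4^i)$, with an absolute implied constant, and the assertion follows. $\square$

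**Remark 3.1.** We compare these results with earlier work and record their limits.

(i) The criteria in [1] concern two particular algorithms, and the bounds in [4] concern Mann iteration. Theorems 3.1 and 3.2 apply to every deterministic method. They require no span condition and no bound on the exponents.

(ii) In [6, 7] the optimal residual has order $1/N$, with or without derivatives. Theorem 3.4 shows that access to powers gives decay faster than every power of $N$, on a larger class of mappings. Theorem 3.2 shows that no deterministic method achieves geometric decay on that whole class, even with a ratio depending on $T$.

(iii) The lower bounds use the fact that the method is not told how fast $\theta_n$ tends to 0. They make no assertion about a class with a prescribed sequence $\{\theta_n\}$, such as the nonexpansive mappings.

(iv) We count calls, not the applications of $T$ that would be needed to simulate them. The constants in Algorithm 3.2 are very large; its purpose is to show that the lower bound is sharp.

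## 4. Applications

We return to (1.1) and to the second algorithm of [1]. Take $C=H$, $A=0$ and $S=I$, so that the common solution set is $\mathrm{Fix}(T)$. Fix $f$, $F$, $\rho$ and the initial points. By a *retuning* of either algorithm we mean a variant in which the three exponents and all scalar parameters of each pass are chosen by deterministic rules from the vectors already computed.

**Corollary 4.1.** For every retuning, every $0<\theta\le1$ and every $n\ge1$, there is $T\in\mathcal T(\theta,1)$ with a unique fixed point $x^*$ such that the iterate produced by the $n$th pass satisfies
$$\|x_{n+1}-x^*\|\ge\tfrac13(\theta/2)^{C_1\sqrt{3n\log(3n)}}.$$
For this mapping one may take $\theta_j=0$ for all large $j$, and $T^jz_j-T^{j+1}z_j\to0$ for every bounded sequence $\{z_j\}$.

*Proof.* The first $n$ passes make $3n$ calls. Apply Theorem 3.1 and use $\|x-Tx\|\le3\|x-x^*\|$. The remaining assertions follow from $\mathrm{Lip}(T^j)\le(1+\theta)q^j$. $\square$

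Thus the asymptotic conditions imposed on $T$ in [1] do not yield a geometric rate that is uniform in $T$, under any retuning. This remains so when all powers of $T$ are required to be $(1+\theta)$-Lipschitz, however small $\theta>0$ is.

Lastly, we check that the restriction to deterministic methods is needed.

**Proposition 4.1.** For all $L,n_*\ge1$ there is a randomized method that makes $25L+1$ calls and outputs a point $x$ with $\mathbb E\|x-Tx\|\le6\cdot2^{-L}$ for every $T\in\mathcal T(10^{-8},n_*)$.

*Proof.* Put $M_k=2(n_*+1)(2K)^{L-k}$ and $\xi_0=0$. Let $\nu$ be uniform on the integers in $(M_k/2,M_k]$. Let $\xi_{k+1}$ be the mean of 25 points $T^t\xi_k$, with the exponents $t$ drawn independently from $\nu$.

Put $r_k=\max\{d_n(\xi_k):n_*\le n\le M_k\}$ and $c=\sum_t\nu(t)T^t\xi_k$. The distance $\|\xi_{k+1}-c\|$ is at most $2r_k$, and its conditional expectation given $\xi_k$ is at most $r_k/5$. Lemma 2.1 with $s=2r_k$ applies to every $n\in[n_*,M_{k+1}]$ and gives
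$$r_{k+1}\le2\|\xi_{k+1}-c\|+\sqrt{128\theta_*}\,r_k.$$
Hence $\mathbb Er_{k+1}\le\frac12\mathbb Er_k$. Since $r_0\le3$, the point $x=T^{n_*}\xi_L$ satisfies $\mathbb E\|x-Tx\|\le2\,\mathbb Er_L\le6\cdot2^{-L}$. $\square$

On the classes in (1.2), random exponents therefore reach an expected residual $\varepsilon$ with $O(\log(1/\varepsilon))$ calls, while deterministic methods need nearly the square of that number.
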